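\documentclass[letterpaper]{article}
\usepackage[totalwidth=480pt, totalheight=680pt]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}
\usepackage[colorlinks=true]{hyperref}
\usepackage{thm-restate}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\Pa}{\texttt{Pa}}
\newcommand{\Anc}{\texttt{Anc}}
\newcommand{\Des}{\texttt{Des}}
\newcommand{\first}{\texttt{first}}

\title{Subset verification for causal DAGs without Meek rules}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Observational data determines a causal directed acyclic graph (DAG) only up to Markov equivalence, and the remaining arc directions have to be paid for with interventions.
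The subset verification problem asks for the fewest interventions that certify the directions of some target edges in a given DAG.
Choo and Shiragur showed that it can be solved in polynomial time for atomic interventions.
Their proof goes through a reduction to DAGs without v-structures, several case analyses of the Meek rules, and a dynamic program on a Hasse diagram.

In this work, we give a short proof whose only outside ingredient is the graphical criterion for interventional Markov equivalence.
To each arc we attach the smallest vertex set that contains its endpoints and whose members all have the same parents outside the set.
If this set contains a v-structure, the arc is oriented for free.
Otherwise, the set forms a directed path, and the arc is oriented exactly when some intervention cuts it.
One greedy pass then finds an optimal solution together with a matching lower bound.
The same argument recovers the known guarantees for bounded size interventions and additive vertex costs.
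\end{abstract}

\section{Introduction}
\label{sec:introduction}

Causal relationships between variables are commonly modelled by a directed acyclic graph (DAG).
Several DAGs can explain the same observational data \cite{VP90}, and one tells them apart by intervening on some of the variables \cite{HB12}.
Each intervention is an experiment, so one wants to use few of them.
When only some of the causal relationships matter, it may be possible to use far fewer than the whole graph would require.

Choo and Shiragur \cite{CS23} formalized this question under the assumptions of ideal interventions, faithfulness and causal sufficiency, which we also adopt.
Below, $R(G,\cI)$ is the set of arcs whose directions are determined by observational data and the interventions $\cI$ when $G$ is the true DAG.

\begin{definition}[Subset verification problem \cite{CS23}]
The input is a DAG $G = (V,E)$ and a set $T \subseteq E$ of target edges.
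The task is to minimize the size or cost of an intervention set $\cI \subseteq 2^V$ subject to $T \subseteq R(G,\cI)$.
\end{definition}

The main theorem of \cite{CS23} is that this problem has a polynomial time algorithm when each intervention is a single vertex.
The difficulty is that an intervention can orient arcs far away from it.
Their proof tracks this effect through the four orientation rules of Meek \cite{Mee95}.
We instead compare $G$ with one equivalent DAG in which a given arc is reversed, and ask which other vertices must be involved in the change.

\subsection{Our Contributions}

\subsubsection{Which interventions orient an arc}

We define the \emph{block} of an arc using only parent sets, and show that it decides whether any given intervention set orients the arc (Theorem~\ref{thm:criterion}).
This holds for all DAGs and for interventions of all sizes.
The proof does not use Meek rules, chain components or chordality.

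\subsubsection{Subset verification}

We deduce the theorem of \cite{CS23} in full, with a greedy algorithm and a min-max formula for the optimum (Theorem~\ref{thm:main}).
The entire proof consists of Theorem~\ref{thm:criterion}, two lemmas of a few lines each, and a disjointness argument.
We also recover their description of the vertices that orient an arc, and their extensions to bounded size interventions and additive costs.
Their results on subset \emph{search} concern a different problem, which we do not treat.

\subsection{Organization}

Section~\ref{sec:prelim} fixes notation and discusses earlier work.
The results are stated in Section~\ref{sec:results}, and the algorithms are given in Section~\ref{sec:stabbing}.
Appendix~\ref{sec:proofs} has complete proofs; the main theorem needs only Appendices~\ref{sec:proofs-blocks} and~\ref{sec:proofs-atomic}.

\section{Preliminaries and related work}
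\label{sec:prelim}

We write $A \triangle B$ for the symmetric difference of two sets.
A set $S$ \emph{cuts} a set $X$ if $X \cap S$ and $X \setminus S$ are both non-empty, and it cuts an edge if it contains exactly one endpoint.
A set \emph{stabs} a family of sets if it meets every member.

\subsection{Basic graph definitions}

Throughout, $G = (V,E)$ is a DAG on $n$ vertices and $G[X]$ is the subgraph induced by $X \subseteq V$.
We write $u \sim v$ for adjacency.
If $u \to v$, then $u$ is a \emph{parent} of $v$ and $v$ is a \emph{child} of $u$.
The set of parents of $v$ in $G$ is $\Pa(v)$, while $\Anc[v]$ and $\Des[v]$ are its ancestors and descendants, including $v$ itself.
The \emph{skeleton} of $G$ is its underlying undirected graph.
A \emph{v-structure} is a triple $y \to a \gets z$ with $y \neq z$ and $y \not\sim z$.
An arc $u \to v$ is \emph{covered} if $\Pa(v) = \Pa(u) \cup \{u\}$.

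We fix one topological ordering of $G$, to which the words ``earlier'' and ``later'' refer.
The earliest vertex of a non-empty set $X$ is $\first(X)$.

\subsection{Interventions and verifying sets}

An \emph{intervention} is a set $S \subseteq V$, called \emph{atomic} if $|S| = 1$, and an \emph{intervention set} is a family $\cI \subseteq 2^V$.
We identify a set of atomic interventions with the corresponding set of vertices.
Observational data is always available at no cost.
In this setting, interventional Markov equivalence has the following graphical form, which one may also take as its definition.

\begin{theorem}[{\cite{VP90}; \cite[Theorem 10]{HB12}}]
\label{thm:equivalence}
Two DAGs are $\cI$-Markov equivalent if and only if they have the same skeleton, have the same v-structures, and agree on the direction of every edge that is cut by some $S \in \cI$.\footnote{In \cite{HB12}, the last condition reads: for each $S \in \cI$, the skeletons still agree after deleting all arcs with head in $S$. This is the same condition, since the fate of an edge depends on its direction exactly when $S$ cuts it.}
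\end{theorem}

The set $R(G,\cI)$ consists of the arcs of $G$ that appear in every DAG that is $\cI$-Markov equivalent to $G$.
These are the directed arcs of the $\cI$-essential graph, and we say that $\cI$ \emph{orients} them.
In particular, $R(G,\emptyset)$ is the set of arcs oriented by observational data alone.
We call $\cI$ a \emph{subset verifying set} for $T$ if $T \subseteq R(G,\cI)$.
The least size of such a set, when every intervention has at most $k$ vertices, is $\nu_k(G,T)$.

\subsection{Related work}

The closest work is \cite{CS23}, whose proof is the only one we know for general $T$.
It first reduces to DAGs without v-structures, using a nine-part structure theorem.
That theorem rests on the chain graph property of essential graphs \cite{HB12} and on the identity $R(G,\cI_1 \cup \cI_2) = R(G,\cI_1) \cup R(G,\cI_2)$ of \cite{GSKB18}.
Next, a sequence of lemmas about Meek rules shows that the vertices orienting an arc form an interval in the Hasse diagram.
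Finally, these intervals are stabbed by a dynamic program indexed through an Euler tour.
Earlier, \cite{CSB22} solved the case $T = E$ using covered edges, and our treatment of bounded size interventions follows their idea of 2-coloring an atomic solution and grouping it.
Later, \cite{SZU23} gave randomized algorithms for subset search.

Several ideas behind Theorem~\ref{thm:criterion} come from the theory of essential graphs.
It is known that the vertices of a chain component share their outside parents, contain no v-structure, and can be reoriented independently of the rest of the graph \cite{AMP97,HB12,CS23}.
Studen\'y \cite{Stu04} constructs the essential graph by merging vertex sets according to their parents.
Examining the edges on which two equivalent DAGs disagree goes back to Chickering \cite{Chi95}.
What we add is the use of the \emph{smallest} set with shared outside parents around a single arc.
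Unlike a chain component, this set does not depend on the interventions.

The algorithmic techniques are classical.
Our greedy rule is the usual one for stabbing intervals or subtrees (cf.\ \cite{Gav72}).
The weighted version is a local ratio argument \cite{BE85} in the spirit of the greedy algorithm for totally balanced matrices \cite{HKS85}.
We prove everything that we need from these sources.

\section{Results}
\label{sec:results}

Section~\ref{sec:blocks} characterizes the intervention sets that orient a given arc.
Section~\ref{sec:atomic} applies this to atomic interventions, and Section~\ref{sec:nonatomic} to bounded size interventions and additive costs.

\subsection{Blocks}
\label{sec:blocks}

\begin{definition}[Block]
A set $X \subseteq V$ is a \emph{block} if each vertex outside $X$ is a parent of all vertices of $X$ or of none.\footnote{This is a one-sided version of a module in a graph: the arcs leaving $X$ are unrestricted.}
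For an arc $e = u \to v$, let $B(e)$ be the smallest block containing $u$ and $v$.
\end{definition}

To see that $B(e)$ is well defined, note that a set $X \ni v$ is a block exactly when $\Pa(x) \triangle \Pa(v) \subseteq X$ for all $x \in X$.
So, start from $\{u,v\}$ and add $\Pa(x) \triangle \Pa(v)$ once for each vertex $x$ that is or becomes a member.
This takes $\cO(n^2)$ time, and the result is a block that lies inside every block containing $u$ and $v$.

When $B(e)$ has no v-structure, minimality forces it to have a very simple shape.

\begin{restatable}{lemma}{pathlemma}
\label{lem:path}
Let $e = u \to v$ be an arc such that $G[B(e)]$ has no v-structure, and list $B(e)$ in topological order as $x_1, \ldots, x_m$.
Then, $x_m = v$, and for each $i < m$ there is an index $h(i) > i$ such that the children of $x_i$ within $B(e)$ are exactly $x_{i+1}, \ldots, x_{h(i)}$.
In particular, $x_1 \to x_2 \to \cdots \to x_m$ is a path in $G$.
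\end{restatable}

\begin{restatable}{theorem}{criterion}
\label{thm:criterion}
Let $G$ be any DAG, $e$ an arc of $G$, and $\cI$ any intervention set.
Then, $e \notin R(G,\cI)$ if and only if $G[B(e)]$ has no v-structure and no $S \in \cI$ cuts $B(e)$.
\end{restatable}

For example, let $G$ have the arcs $a \to b$, $b \to c$, $b \to d$, $c \to d$ and $d \to f \gets g$.
Both arcs into $f$ have block $V$, which contains a v-structure, so they need no intervention.
The other blocks are
\[
B(a \to b) = \{a,b\}, \quad
B(b \to c) = \{a,b,c\}, \quad
B(b \to d) = \{a,b,c,d\}, \quad
B(c \to d) = \{c,d\}.
\]
Thus, intervening on $a$ orients everything except $c \to d$, and intervening on $c$ orients everything except $a \to b$.

\subsection{Subset verification with atomic interventions}
\label{sec:atomic}

Given target edges $T$, define the family
\[
\cJ(T) = \{ B(e) : e \in T \text{ and $G[B(e)]$ has no v-structure} \}.
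\]
By Theorem~\ref{thm:criterion}, $\cI$ is a subset verifying set if and only if every member of $\cJ(T)$ is cut by some $S \in \cI$.
Each member has at least two vertices, so a single vertex cuts it exactly when it belongs to it.
Hence, \emph{the atomic subset verifying sets are exactly the vertex sets that stab $\cJ(T)$}.
This leads to the main theorem, whose polynomial time guarantee is \cite[Theorem 15]{CS23}.

\begin{restatable}{theorem}{maintheorem}
\label{thm:main}
For every DAG $G = (V,E)$ and every $T \subseteq E$, an atomic subset verifying set of minimum size can be computed in $\cO(n^2 \cdot |T|)$ time.
Its size $\nu_1(G,T)$ equals the largest number of pairwise disjoint members of $\cJ(T)$.
\end{restatable}

Although we do not need it, the interval theorem \cite[Theorem 10]{CS23} also follows.
The interval is now identified explicitly, and $G$ may have v-structures.

\begin{restatable}{corollary}{intervalcorollary}
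\label{cor:interval}
If $e = u \to v$ is an arc outside $R(G,\emptyset)$, then the set of vertices whose atomic intervention orients $e$ is $B(e) = \Des[r] \cap \Anc[v]$, where $r = \first(B(e)) \in \Anc[u]$.
\end{restatable}

\subsection{Subset verification with bounded size interventions and additive costs}
\label{sec:nonatomic}

Now suppose that an intervention may involve up to $k$ vertices, and that the vertices have costs $w : V \to \R_{\geq 0}$.\footnote{Costs are written as real numbers in \cite{CS23}, but the bounded size argument there also uses non-negativity. In the atomic case, negative costs are harmless: select every vertex with $\alpha \cdot w(x) + \beta < 0$ and stab the sets that remain.}
Write $w(S) = \sum_{x \in S} w(x)$ and $w(\cI) = \sum_{S \in \cI} w(S)$.
For given $\alpha, \beta \geq 0$, the objective used in \cite{CSB22,CS23} is
\begin{equation}
\label{eq:cost}
\alpha \cdot w(\cI) + \beta \cdot |\cI|.
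\end{equation}
We obtain the guarantees of \cite[Theorems 18 and 19]{CS23}.

\begin{restatable}{theorem}{boundedtheorem}
\label{thm:bounded}
Let $\ell = \nu_1(G,T)$.
Then, $\nu_k(G,T) \geq \lceil \ell/k \rceil$, and a subset verifying set with at most $\lceil \ell/k \rceil + 1$ interventions, each of size at most $k$, can be computed in polynomial time.
\end{restatable}

\begin{restatable}{theorem}{costtheorem}
\label{thm:cost}
Let $OPT$ be the minimum of \eqref{eq:cost} over subset verifying sets whose interventions have size at most $k$.
One can compute such a set of cost at most $OPT + 2\beta$ in polynomial time.
For $k = 1$, one can attain $OPT$.
\end{restatable}

\section{Stabbing the blocks}
\label{sec:stabbing}

Both of our algorithms rely on one property of the way blocks overlap.

\begin{restatable}{lemma}{prefixlemma}
\label{lem:prefix}
Let $X, Y \in \cJ(T)$, where $\first(Y)$ is no later than $\first(X)$.
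If $Y$ contains a vertex of $X$, then it contains all earlier vertices of $X$.
\end{restatable}

So, for the set $X$ that starts last, $\first(X)$ is at least as useful as any other vertex of $X$.
This suggests Algorithm~\ref{alg:greedy}.

\begin{algorithm}[htbp]
\caption{Minimum size atomic subset verifying set.}
\label{alg:greedy}
\begin{algorithmic}[1]
\State Compute $\cJ(T)$ and set $I \gets \emptyset$.
\For{$X \in \cJ(T)$, from the latest $\first(X)$ to the earliest}
    \State \textbf{if} $X \cap I = \emptyset$ \textbf{then} add $\first(X)$ to $I$.
\EndFor
\State \Return $I$
\end{algorithmic}
\end{algorithm}

With costs, $\first(X)$ may be too expensive.
Algorithm~\ref{alg:weighted} pays for the cheapest vertex of $X$ in advance, and makes its choice within $X$ after the other sets have been handled.

\begin{algorithm}[htbp]
\caption{$\texttt{Stab}(\cJ, c)$, for $\cJ \subseteq \cJ(T)$ and $c : V \to \R_{\geq 0}$.}
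\label{alg:weighted}
\begin{algorithmic}[1]
\State \textbf{if} $\cJ = \emptyset$ \textbf{then} \Return $\emptyset$
\State Let $X \in \cJ$ have the latest $\first(X)$, and let $z \in X$ minimize $c(z)$.
\State Obtain $c'$ from $c$ by subtracting $c(z)$ on every vertex of $X$.
\State $I' \gets \texttt{Stab}(\cJ \setminus \{X\}, c')$
\State Obtain $I$ from $I' \cup \{z\}$ by discarding all of its vertices in $X$ except the earliest one.
\State \Return $I$
\end{algorithmic}
\end{algorithm}

\begin{restatable}{lemma}{weightedlemma}
\label{lem:weighted}
Algorithm~\ref{alg:weighted} runs in polynomial time and returns a set of minimum $c$-cost that stabs $\cJ$.
\end{restatable}

\section{Conclusion and discussion}

Whether an arc is oriented depends on one vertex set that can be read off from the parent sets of the DAG, and this reduces subset verification to a greedy algorithm.
Two other known results are visible from the same criterion.
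The union identity of \cite{GSKB18} holds because Theorem~\ref{thm:criterion} tests the interventions one at a time.
The theorem of \cite{CSB22}, that $\cI$ orients all of $G$ exactly when it cuts every covered edge, holds because the endpoints of a covered edge form a block, while every member of $\cJ(E)$ begins with a covered edge.

Our argument uses the same causal assumptions as \cite{CS23}, through Theorem~\ref{thm:equivalence}.
It would be interesting to know whether blocks have an analogue in the presence of hidden confounders.

\appendix

\section{Deferred proofs}
\label{sec:proofs}

\subsection{Blocks}
\label{sec:proofs-blocks}

\pathlemma*
\begin{proof}
If some $x \in B(e) \setminus \{v\}$ had no child in $B(e)$, then $x \neq u$ and $B(e) \setminus \{x\}$ would be a smaller block containing $u$ and $v$.
So, $x_m = v$ and every other $x_i$ has a latest child $x_{h(i)}$ in $B(e)$.

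We proceed by downward induction on $i$.
Suppose that $x_i \to x_j$ with $j > i+1$.
By induction, $x_{j-1} \to x_j$.
Since there is no v-structure, $x_i \sim x_{j-1}$, and so $x_i \to x_{j-1}$.
Repeating this from $j = h(i)$ downwards gives the claim.
\end{proof}

\criterion*
\begin{proof}
Write $e = u \to v$.

\medskip\noindent
\textbf{Direction 1: If $e \notin R(G,\cI)$, then $B(e)$ has no v-structure and is not cut.}

Let $G'$ be an $\cI$-Markov equivalent DAG containing $v \to u$.
Call an edge \emph{flipped} if its directions in $G$ and $G'$ differ, and let $K$ be the set of vertices joined to $u$ by paths of flipped edges, ignoring directions.
Then, $u, v \in K$.
No $S \in \cI$ cuts a flipped edge, so none cuts $K$.
It suffices to show that $K$ is a block without v-structures, since then $B(e) \subseteq K$.
We use one observation.

\begin{itemize}
\item[$(*)$] Suppose that $y \to a$ in both DAGs and that $a \sim b$ is flipped.
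Then, $y \to b$ in whichever of the two DAGs has $a \to b$.
\end{itemize}

\noindent
Indeed, $y \sim b$, as otherwise $y \to a \gets b$ would be a v-structure in only one of the DAGs.
Its direction in the DAG with $y \to a \to b$ is then forced by acyclicity.

\emph{$K$ is a block.}
Let $y \notin K$ be a parent of $a \in K$.
No edge between $y$ and $K$ is flipped.
So, for every flipped edge $a \sim b$, observation $(*)$ gives $y \to b$ in both DAGs.
Continuing along flipped edges, we see that $y$ is a parent of all of $K$.

\emph{$G[K]$ has no v-structure.}
Let $y \to a \gets z$ be a v-structure of $G$, and hence of $G'$, with $a \in K$.
For every flipped edge $a \sim b$, observation $(*)$ gives $y \to b \gets z$ in the DAG that has $a \to b$.
This is again a v-structure, so it appears in both DAGs.
Continuing along flipped edges, we see that $y$ is a parent of all of $K$.
Therefore, $y \notin K$.

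\medskip\noindent
\textbf{Direction 2: If $X = B(e)$ has no v-structure and is not cut, then $e \notin R(G,\cI)$.}

Use the notation of Lemma~\ref{lem:path} and put $h(m) = m$.
By that lemma, distinct vertices $x_i$ and $x_j$ are adjacent exactly when the intervals $[i, h(i)]$ and $[j, h(j)]$ intersect.
Reorder $X$ by non-increasing right endpoint $h$, beginning with $x_m = v$.
Obtain $G'$ from $G$ by directing the edges inside $X$ according to this new order.
Then, $G'$ contains $v \to u$, has the skeleton of $G$, and agrees with $G$ on every cut edge.
By Theorem~\ref{thm:equivalence}, two checks remain.

\emph{$G'$ is acyclic.}
A directed cycle cannot lie wholly inside or wholly outside $X$.
So, it would contain a segment $x \to y_1 \to \cdots \to y_t \to x'$ with $x, x' \in X$, $t \geq 1$ and $y_1, \ldots, y_t \notin X$.
These arcs belong to $G$.
Since $X$ is a block, $G$ also has the arc $y_t \to x$, which closes a cycle in $G$.
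This is impossible.

\emph{$G'$ has the same v-structures as $G$.}
Vertices outside $X$ keep their parents, so consider $x_i \in X$.
If $x_j \to x_i$ in $G'$, then $[j, h(j)]$ meets $[i, h(i)]$ and $h(j) \geq h(i)$, so $[j, h(j)]$ contains the point $h(i)$.
Thus, the parents of $x_i$ inside $X$ are pairwise adjacent in $G'$, as they are in $G$.
The parents of $x_i$ outside $X$ are the same in both DAGs and are adjacent to all of $X$.
Hence, $x_i$ has the same non-adjacent pairs of parents in both DAGs.
\end{proof}

\subsection{Subset verification with atomic interventions}
\label{sec:proofs-atomic}

\prefixlemma*
\begin{proof}
By Lemma~\ref{lem:path}, $X$ forms a path $x_1 \to \cdots \to x_m$.
If the claim fails, then $x_i \notin Y$ and $x_{i+1} \in Y$ for some $i$.
Since $Y$ is a block, $x_i \to \first(Y)$.
But $\first(Y)$ is no later than $x_1$, a contradiction.
\end{proof}

\maintheorem*
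\begin{proof}
The output $I$ of Algorithm~\ref{alg:greedy} stabs $\cJ(T)$, so it is a subset verifying set by Theorem~\ref{thm:criterion}.
Consider the $|I|$ sets that caused a vertex to be added.
If $X$ and $Y$ are two of them and $X$ was processed before $Y$, then $\first(X) \notin Y$, and so $X \cap Y = \emptyset$ by Lemma~\ref{lem:prefix}.
Thus, $\cJ(T)$ has $|I|$ pairwise disjoint members.
By Theorem~\ref{thm:criterion}, an atomic subset verifying set needs a separate vertex for each member of any pairwise disjoint subfamily.
This proves both the optimality of $I$ and the formula.

Each $B(e)$ is computed in $\cO(n^2)$ time.
It can be tested for v-structures in $\cO(n^2)$ time by checking the conclusion of Lemma~\ref{lem:path}, which conversely rules them out: if $x_i \to x_t \gets x_j$ with $i < j$, then $j < t \leq h(i)$ and so $x_i \to x_j$.
The topological ordering takes $\cO(n^2)$ time and the greedy pass takes $\cO(n \cdot |T|)$ time.
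\end{proof}

\intervalcorollary*
\begin{proof}
By Theorem~\ref{thm:criterion}, $G[B(e)]$ has no v-structure and the vertices orienting $e$ are those of $B(e)$.
Lemma~\ref{lem:path} gives $r \in \Anc[u]$ and $B(e) \subseteq \Des[r] \cap \Anc[v]$.
If a directed path from $r$ to $v$ left $B(e)$, then its last vertex outside the block $B(e)$ would be a parent of $r$, closing a cycle.
So, equality holds.
\end{proof}

\subsection{Subset verification with bounded size interventions and additive costs}

\weightedlemma*
\begin{proof}
Each recursive call removes one set, so the running time is polynomial.
For correctness, we use induction on $|\cJ|$, noting that $c' \geq 0$ and $c'(z) = 0$.
The set $I' \cup \{z\}$ stabs $\cJ$.
By Lemma~\ref{lem:prefix}, a member of $\cJ$ that contains a discarded vertex also contains the retained vertex of $X$.
So, $I$ stabs $\cJ$ and $|I \cap X| = 1$.
Any set $U$ that stabs $\cJ$ meets $X$ and stabs $\cJ \setminus \{X\}$, and therefore
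\[
c(I) = c'(I) + c(z) \leq c'(I') + c(z) \leq c'(U) + c(z) \leq c(U). \qedhere
\]
\end{proof}

\begin{lemma}
\label{lem:grouping}
The union of the interventions in any subset verifying set stabs $\cJ(T)$.
Conversely, any $I \subseteq V$ that stabs $\cJ(T)$ can be partitioned in polynomial time into at most $\lceil |I|/k \rceil + 1$ interventions, each of size at most $k$, that form a subset verifying set.
\end{lemma}
\begin{proof}
The first claim follows from Theorem~\ref{thm:criterion}, since a set that cuts $X$ meets $X$.

For the second, let $d(x)$ be the length of a longest directed path ending at $x$, and color $x$ by the parity of $d(x)$.
The two earliest vertices of any $X \in \cJ(T)$ satisfy $\Pa(x_2) = \Pa(x_1) \cup \{x_1\}$, by Lemma~\ref{lem:path} and because $X$ is a block.
So, $d(x_2) = d(x_1) + 1$ and $X$ contains both colors.

Suppose that $I$ has $p$ vertices of one color and $q$ of the other.
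Split it into $\lceil p/k \rceil + \lceil q/k \rceil \leq \lceil |I|/k \rceil + 1$ single-colored groups of size at most $k$.
Each $X \in \cJ(T)$ meets some group and cannot be contained in it, so that group cuts $X$.
By Theorem~\ref{thm:criterion}, the groups form a subset verifying set.
\end{proof}

\boundedtheorem*
\begin{proof}
The first claim of Lemma~\ref{lem:grouping} gives $k \cdot \nu_k(G,T) \geq \ell$.
For the algorithm, apply the second claim to the output of Algorithm~\ref{alg:greedy}.
\end{proof}

\costtheorem*
\begin{proof}
Set $c(x) = \alpha \cdot w(x) + \beta/k$ and let $I = \texttt{Stab}(\cJ(T), c)$.
If $\cI^*$ attains $OPT$, then its union stabs $\cJ(T)$ by Lemma~\ref{lem:grouping}.
So, Lemma~\ref{lem:weighted} gives
\[
c(I) \leq \sum_{S \in \cI^*} c(S) \leq \alpha \cdot w(\cI^*) + \beta \cdot |\cI^*| = OPT.
\]
For $k = 1$, the atomic interventions on $I$ cost exactly $c(I)$, so they are optimal.
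For general $k$, the partition of $I$ from Lemma~\ref{lem:grouping} costs at most
\[
\alpha \cdot w(I) + \beta \cdot \left( \frac{|I|}{k} + 2 \right) = c(I) + 2\beta \leq OPT + 2\beta. \qedhere
\]
\end{proof}

\end{document}
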